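# The Exact Approximation Ratio of Pareto Optimization with Tail-Bound Objectives for Monotone Chance-Constrained Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A common evolutionary approach to a chance constraint treats an estimate of the violation probability as an additional objective. Neumann and Neumann analyzed the algorithm GSEMO with such a fitness function for monotone submodular functions and uniformly distributed weights. They proved the ratio $1-1/e-o(1)$ for identically distributed weights. For different expected weights, neither a guarantee nor a hard monotone instance was known for this fitness function.

We show that its worst-case ratio is exactly $1-1/\sqrt e\approx 0.393$. More generally, if the weights are small compared to the constraint bound and the dispersion is $\rho$ times the smallest expected weight, the ratio is $1-e^{-1/(1+\rho)}$. The answer is the same for Chebyshev's inequality, the Chernoff bound and the exact violation probability. On our hard instances GSEMO needs exponential time to exceed this ratio, yet it finds an almost optimal solution in polynomial time when it minimizes the expected weight instead. We also show that applying Chebyshev's inequality to solutions that cannot violate the constraint destroys every constant guarantee, even for linear functions.

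## 1 Introduction

Many selection problems combine diminishing returns with uncertain costs. They can be modeled as the maximization of a monotone submodular function under a chance constraint, which limits the probability of exceeding a budget. Pareto optimization turns the constraint into a second objective and evolves a population of trade-offs. For a deterministic budget, the cost is the obvious second objective. For a chance constraint, one can minimize either the expected cost or the risk of a violation.

Neumann and Neumann (2020) studied both options, calling the risk-based fitness function $g$ and the one based on expected weight $\hat g$. Their guarantee for different expected weights covers only $\hat g$. Their negative examples for $g$ are non-monotone, and in their experiments GSEMO does slightly better with $g$. We ask how much is lost on monotone functions by ranking solutions according to risk, and whether a sharper estimate of the risk reduces the loss.

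### 1.1 Related Work

#### 1.1.1 Chance-Constrained Optimization

Xie et al. (2019) used tail bounds as objectives for the chance-constrained knapsack problem. For monotone submodular functions and uniform weights with the same dispersion, Doerr et al. (2020) proved that a greedy algorithm achieves the ratio $(1/2-o(1))(1-1/e)\approx0.316$. Neumann and Neumann (2020) obtained this ratio for GSEMO with $\hat g$ when all weights are small compared to the bound. Yan et al. (2024) improved the runtime by sliding window selection, again minimizing the expected weight in this setting.

#### 1.1.2 Submodular Optimization Problems

Friedrich and Neumann (2015) and Qian et al. (2017) showed how Pareto optimization simulates greedy algorithms. We use their way of measuring progress. For deterministic linear costs, Zhu et al. (2024) designed an evolutionary algorithm with ratio $1/2$, and Liu and Qian (2025) proved this ratio for standard Pareto optimization. We handle one large element by the augmentation idea of Yaroslavtsev et al. (2020).

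Our lower bound hides the optimum among elements that look alike, as in Nemhauser and Wolsey (1978). That technique alone cannot go below $1-1/e$ here, because the greedy algorithm reaches this ratio for small weights. The new ingredient is a single solution that dominates every offspring whose value would help to locate the optimum.

### 1.2 Our Contribution

Let $\rho\in(0,1]$ be the dispersion divided by the smallest expected weight. We prove the following for GSEMO.

1. With $g$, it obtains the ratio $1-e^{-1/(1+\rho)}-o(1)$ for small weights. For arbitrary weights it obtains $\min\{1/2,\,1-e^{-1/(1+\rho)}\}-o(1)$, provided that single elements are recognized as feasible (Theorem 1).
2. For every $\rho$, there are monotone instances with only two expected weights, both small, on which exceeding $1-e^{-1/(1+\rho)}$ by a constant takes time $2^{n^{\Omega(1)}}$ with overwhelming probability (Theorem 2).
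3. With $\hat g$, it obtains a $(1-o(1))$-approximation on the same instances in expected polynomial time (Theorem 3).
4. If Chebyshev's inequality is also applied to solutions that cannot violate the constraint, there is no constant guarantee even for linear functions (Theorem 4). The corresponding example of Neumann and Neumann is non-monotone.

The first two results determine the ratio for all $\rho$ when weights are small, and for all $\rho\ge 1/\ln 2-1\approx0.443$ when they are arbitrary. The worst case is $\rho=1$, where the ratio is $1-1/\sqrt e$. Both results also hold for exact probabilities, so the loss comes from ranking by risk and no sharper tail bound removes it.

Section 2 introduces the setting and Section 3 proves the guarantee. Section 4 gives the matching example. Section 5 treats the unrestricted use of Chebyshev's inequality.

## 2 Preliminaries

Let $|V|=n$ and let $f\colon 2^V\to\mathbb R_{\ge0}$ be monotone and submodular. That is, the gain $f(v\mid X)=f(X+v)-f(X)$ is non-negative and does not increase as $X$ grows. We write $X+v$ and $X-v$ for adding and removing an element.

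The elements have independent weights, and the weight of $v$ is uniform in $[a(v)-\delta,a(v)+\delta]$. Let $a_{\min}$ and $a_{\max}$ be the extreme values of $a(v)$. We assume $0<\delta\le a_{\min}$ and set $\rho=\delta/a_{\min}$. A set $X$ has random weight $W(X)$ and expected weight $E(X)=\sum_{v\in X}a(v)$. It is *feasible* if
$$\Pr[W(X)>C]\le\alpha .$$
As in earlier work, $\delta$ and $\alpha\in(0,1/2)$ are constants and $C=\omega(1)$. The weights are *small* if $a_{\max}=o(C)$.

Approximation ratios refer to a best feasible set $OPT$. Since the weight distributions are symmetric, every feasible set has $E(X)<C$.

### 2.1 Chance Constraint Evaluation

We call $X$ *safe* if $E(X)+\delta|X|\le C$, *overweight* if $E(X)\ge C$, and *risky* otherwise. Safe sets never violate the bound, and risky sets do so with positive probability.

Risky sets are evaluated by an estimate $U(X)=u(|X|,E(X))$, where $u(j,x)\in(0,1)$ is defined for $C-\delta j<x<C$. We allow every estimate with the following properties.

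- **(U1)** $\Pr[W(X)>C]\le U(X)$.
- **(U2)** $u(j,x)$ is strictly increasing in $x$ and non-decreasing in $j$.
- **(U3)** There is a constant $z>0$ such that $u(j,x)\le\alpha$ whenever $C-x\ge z\delta\sqrt j$.

The three main examples are as follows.

*Chebyshev's inequality* gives $u(j,x)=\delta^2j/(\delta^2j+3(C-x)^2)$. Here $z=1/\sqrt{3\alpha}$ works.

*The Chernoff bound* gives $u(j,x)=\exp(-j\varphi(y)/2)$, where $y=(C-x)/(\delta j)$ and $\varphi(y)=(1+y)\ln(1+y)-y$. The function $\varphi$ is increasing and convex with $\varphi(0)=0$, which gives (U2). Since $\varphi(y)\ge y^2/3$ on $[0,1]$, we can take $z=\sqrt{6\ln(1/\alpha)}$.

*The exact probability* is $u(j,x)=\Pr[\delta S_j>C-x]$, where $S_j$ is a sum of $j$ independent uniform variables on $[-1,1]$. Chebyshev's inequality gives (U3). The density of $S_j$ is symmetric, unimodal and positive on $(-j,j)$. Hence $u$ is strictly increasing in $x$, and $\Pr[S_j>s-r]+\Pr[S_j>s+r]\ge2\Pr[S_j>s]$ for $r,s\ge0$. Averaging over $r\in[0,1]$ shows that $u$ is non-decreasing in $j$.

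### 2.2 Multi-Objective Formulations

Following Neumann and Neumann (2020), let
$$
g_1(X)=\begin{cases}E(X)-C&\text{if $X$ is safe,}\\ U(X)&\text{if $X$ is risky,}\\ 1+E(X)-C&\text{if $X$ is overweight,}\end{cases}
\qquad
g_2(X)=\begin{cases}f(X)&\text{if }g_1(X)\le\alpha,\\-1&\text{otherwise.}\end{cases}
$$
We call $X$ *certified* if $g_1(X)\le\alpha$. Certified sets are feasible.

The two fitness functions are $g=(g_1,g_2)$ and $\hat g=(E,g_2)$. The first objective is minimized and the second is maximized. We write $Y\succeq X$, and say that $Y$ dominates $X$, if $Y$ is at least as good in both objectives. The dominance is *strong* if the objective vectors differ.

### 2.3 Global SEMO

GSEMO (Giel, 2003) encodes sets as bit strings and starts with one uniformly random string. All our results also hold when it starts with $0^n$, the empty set.

In each iteration it picks a member of the population uniformly at random and flips each bit independently with probability $1/n$. The offspring is rejected if some member strongly dominates it. Otherwise it is inserted, and all members that it dominates are removed.

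Time is the number of iterations. Let $P_{\max}$ be an upper bound on the population size. Members have distinct first objective values, and at most one member is not certified. So $P_{\max}=O(nC)$ for integer expected weights. A specified one-bit flip of a specified member has probability at least $1/(enP_{\max})$.

We put
$$\eta=z\sqrt{\delta/C}=o(1),\qquad \theta=\begin{cases}1/(1+\rho)&\text{for }g,\\1&\text{for }\hat g,\end{cases}$$
and use three facts.

- **(F1)** Once $X$ has been created, the population always contains some $Y\succeq X$.
- **(F2)** If $E(X)\le(1-\eta)C$, then $X$ is certified.
- **(F3)** If $X$ is certified, $E(X)\le\theta C$ and $Y\succeq X$, then $E(Y)\le E(X)$ and $f(Y)\ge f(X)$.

Fact (F1) follows from transitivity. Fact (F2) follows from (U3) and $|X|\le C/\delta$. Fact (F3) is immediate for $\hat g$. For $g$, the inequality $\delta|X|\le\rho E(X)$ shows that $X$ is safe. Then $g_1(Y)\le g_1(X)<0$, so $Y$ is safe as well and both sets are ranked by expected weight.

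## 3 Runtime Analysis for Uniformly Distributed Weights with the Same Dispersion

### 3.1 Obtaining the empty set

Neumann and Neumann proved the following bound for the two tail inequalities. We adapt their argument to all estimates with the properties above.

**Lemma 1.** *GSEMO using $g$ or $\hat g$ creates $0^n$ in expected time $O(P_{\max}n^2\log(na_{\max}/a_{\min}))$ and never removes it.*

*Proof.* The first objective has the form $\gamma(|X|,E(X))$. By (U2) and the definition of $g_1$, the function $\gamma$ is non-decreasing in its first argument and strictly increasing in its second. The empty set is therefore its unique minimizer and is never removed.

Let $X$ be the member with the smallest first objective value $\gamma^*$. For $1\le j\le n$, let $x_j$ be the largest expected weight of a $j$-element set with first objective at most $\gamma^*$. Define
$$\Psi=\sum_j\bigl(1+\ln(x_j/a_{\min})\bigr),$$
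where the sum runs over those $j$ for which such a set exists. No term ever increases. Moreover, $\Psi\le n(1+\ln(na_{\max}/a_{\min}))$, and $\Psi=0$ exactly if $X=\emptyset$.

Let $|X|=j\ge1$, so that $x_j=E(X)$. If $X-v$ is created, every $j$-element set that still qualifies has expected weight at most $E(X)-a(v)$. The $j$-th term then disappears or drops by at least $a(v)/E(X)$. Summing over $v\in X$, the expected decrease of $\Psi$ per iteration is at least $1/(enP_{\max})$. By additive drift (He and Yao, 2001), the expected time is at most the initial potential divided by this quantity. ∎

### 3.2 Obtaining a good approximation

Greedy progress is preserved up to expected weight $\theta C$. The last step may go further, since its result only has to be certified.

**Lemma 2.** *Let $0\le\tau\le\min\{\theta,1-\eta\}\,C$, and let $F$ be non-decreasing on $[0,\tau]$ with $F(0)=0$. Suppose that whenever $t<\tau$, $E(X)\le t$ and $F(t)\le f(X)<F(\tau)$, there is a $v\notin X$ with*
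$$t+a(v)\le(1-\eta)C\quad\text{and}\quad f(X+v)\ge F(\min\{\tau,t+a(v)\}).$$
*Then, after creating $0^n$, GSEMO needs expected time at most $enP_{\max}\lceil\tau/a_{\min}\rceil$ to create a set of expected weight at most $(1-\eta)C$ and value at least $F(\tau)$.*

*Proof.* Suppose a set of expected weight at most $t<\tau$ and value at least $F(t)$ has been created. The empty set is such a set for $t=0$. By (F1)–(F3), the population always contains a set $X$ with these two properties.

If $f(X)\ge F(\tau)$, we are done. Otherwise the iteration creates $X+v$ with probability at least $1/(enP_{\max})$. This either reaches the goal or allows us to replace $t$ by $t+a(v)<\tau$. At most $\lceil\tau/a_{\min}\rceil$ such steps are needed. ∎

**Lemma 3.** *Let $S$ be a set with $E(S)\le b$ whose elements have expected weight at most $c\le(1-\eta)C$. Then Lemma 2 applies with $\tau=\min\{\theta C,(1-\eta)C-c\}$ and $F(t)=(1-e^{-t/b})f(S)$.*

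*Proof.* Let $X$ and $t$ be as in Lemma 2. Monotonicity and submodularity give $\sum_{v\in S\setminus X}f(v\mid X)\ge f(S)-f(X)>0$. So some $v\in S\setminus X$ has $f(v\mid X)\ge\frac{a(v)}{b}(f(S)-f(X))$. For this element,
$$f(S)-f(X+v)\le\Bigl(1-\frac{a(v)}b\Bigr)\bigl(f(S)-f(X)\bigr)\le e^{-(t+a(v))/b}f(S).$$
Also $t+a(v)\le\tau+c\le(1-\eta)C$. ∎

**Theorem 1.** *Let $\eta\le1/4$. In expected time*
$$O\bigl(P_{\max}\,n\,(C/a_{\min}+n\log(na_{\max}/a_{\min}))\bigr),$$
*GSEMO using $g$ or $\hat g$ obtains a certified solution whose approximation ratio is at least*

*(a) $1-e^{-\theta}-\eta-a_{\max}/C$, and*

*(b) $\min\{1/2,\,1-e^{-\theta}\}-\sqrt\eta$, if $\{v\}$ is certified for every $v\in OPT$.*

*Proof.* By Lemma 1 we may assume that $0^n$ is in the population. We may also assume $OPT\ne\emptyset$ and $f(OPT)=1$.

Statement (a) is trivial if $a_{\max}>(1-\eta)C$. Otherwise apply Lemma 3 with $S=OPT$, $b=C$ and $c=a_{\max}$. Then $\tau/C\ge\theta-\eta-a_{\max}/C$, and (a) follows because $1-e^{-x}$ is 1-Lipschitz for $x\ge0$.

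For (b), let $o$ be an element of $OPT$ of largest expected weight. Put $R=OPT-o$ and $d=C-a(o)$, so that $E(R)<d$.

*Case 1: $d\ge\theta C$.* Apply Lemma 3 with $S=OPT$, $b=C$ and $c=a(o)\le C/2$. Then $\tau\ge(\theta-\eta)C$, and we obtain a value of at least $1-e^{-\theta}-\eta$.

*Case 2: $\sqrt\eta\,C\le d<\theta C$.* We use Lemma 2 with $\tau=d-\eta C$ and $F(t)=t/(2d)$. Note that $(1-\sqrt\eta)/2\le F(\tau)\le1/2$. For $t<\tau$, every $v\in OPT$ satisfies $t+a(v)\le(1-\eta)C$.

Let $X$ be as in the lemma. If $f(X+o)\ge1/2$, we choose $v=o$. Otherwise
$$\sum_{v\in R\setminus X}f(v\mid X)\ge\sum_{v\in R\setminus X}f(v\mid X+o)\ge1-f(X+o)>\frac12 .$$
Hence some $v\in R\setminus X$ has $f(v\mid X)\ge a(v)/(2d)$, as the lemma requires.

*Case 3: $d<\sqrt\eta\,C$.* If $f(\{o\})\ge1/2$, one bit flip in $0^n$ suffices. Otherwise $f(R)\ge1/2$ by submodularity. Apply Lemma 3 with $S=R$ and $b=c=d$. Then $\tau\ge C/4$, and we obtain a value of at least $\frac12\bigl(1-e^{-1/(4\sqrt\eta)}\bigr)\ge\frac12-\sqrt\eta$. ∎

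The condition in (b) holds if $a_{\max}+\delta\le C$, and it always holds for exact probabilities. Some such condition is needed, since otherwise the only valuable element could be feasible but not certified.

Under this condition, $g$ guarantees $1-1/\sqrt e-o(1)$ and $\hat g$ guarantees $1/2-o(1)$. The expected time is polynomial if the expected weights are integers and they and $C$ are polynomially bounded.

## 4 Example where Ranking by Risk Prevents Further Progress

Our examples share the following structure. Let $m=m(n)$ be an integer with $m\to\infty$ and $m\le n^{1/32}$, and let $n$ be sufficiently large. There are $N=\lfloor n^{1/4}\rfloor\ge m^8$ *light* elements of expected weight $1$. All other elements are *heavy* and have expected weight $A>1$.

Let $h=h(X)$ and $\ell=\ell(X)$ be the numbers of heavy and light elements in $X$. We call $X$ *lean* if $h\le m$ and $\ell\le m$.

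### 4.1 Analysis of the initial phase

We first show that GSEMO collects $m$ heavy elements before light elements play a role.

**Lemma 4.** *Assume that $(m+1)A\ge C$, that all lean sets are certified, and that of two lean sets the one with more heavy elements has the larger $f$-value. Then, with probability $1-e^{-\Omega(m)}$, GSEMO using $g$ creates a lean set $T$ with $h(T)=m$, and every set created before $T$ is lean or overweight.*

*Proof.* Let $\sigma$ be the first time at which a set with $h\le m$ is created, and denote this set by $X_\sigma$. The time $\sigma$ is almost surely finite. For $t<\sigma$, the population is a single overweight set $X_t$. An overweight offspring replaces it exactly if the expected weight does not increase.

*Phase 1.* We show that $\ell(X_\sigma)\le m/2$ with probability $1-e^{-\Omega(m)}$. This is trivial when starting from $0^n$. For a random start we use an exponential potential in the manner of Hajek (1982).

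Put $\beta=20N/n=o(1)$ and $\Phi_t=\ell(X_t)+\beta h(X_t)$. Then $\Phi_0\le21N$. Fix $t<\sigma$, let $\Delta=\Phi_{t+1}-\Phi_t$, and let $Z$ be the number of light bits flipped in this step. There are three cases.

- The offspring has fewer heavy elements than $X_t$. This event has probability at least $h/(en)$ and is independent of $Z$. It implies $\Delta\le Z-\beta$, also for a rejected offspring, since rejection requires $Z\ge1$.
- The only change is the removal of one light element. This has probability at least $\ell/(en)$ and gives $\Delta=-1$.
- In every other case $\Delta\le0$, because $h$ does not decrease, $\ell+Ah$ does not increase, and $\beta\le A$.

For $0<\lambda\le1/10$ we have $\mathbb E[e^{\lambda Z}]\le\exp((e^\lambda-1)N/n)\le e^{0.053\lambda\beta}$. Therefore
$$
\mathbb E[e^{\lambda\Delta}\mid X_t]
\le1-\frac h{en}\bigl(1-e^{-0.947\lambda\beta}\bigr)-\frac\ell{en}\bigl(1-e^{-\lambda}\bigr)
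\le1-\frac{0.94\,\lambda\Phi_t}{en}\le e^{-\lambda\Phi_t/(3n)} .
$$
Define
$$\lambda_t=\min\Bigl\{\frac1{10},\ \frac1{21N}\Bigl(1-\frac1{3n}\Bigr)^{-t}\Bigr\}.$$
Since $\lambda_{t+1}(1-\frac1{3n})\le\lambda_t$, the process $M_t=e^{\lambda_t\Phi_t}$, stopped at $\sigma$, is a non-negative supermartingale with $M_0\le e$. By the maximal inequality, it ever reaches $e^{m/20}$ with probability at most $e^{1-m/20}$.

Let $t_0=\lceil0.8\,n\ln n\rceil$. Then $(1-\frac1{3n})^{-t_0}\ge n^{4/15}=\omega(N)$, so $\lambda_t=1/10$ for all $t\ge t_0$. Each heavy bit is initially 1 and untouched by the first $t_0$ mutations with probability $(\frac12-o(1))n^{-0.8}$, independently of the other bits. By a Chernoff bound there are more than $m$ such bits with probability $1-e^{-\Omega(n^{1/5})}$.

In that case $\sigma>t_0$, and $\ell(X_\sigma)>m/2$ would imply $M_\sigma\ge e^{m/20}$. This proves the claim of Phase 1.

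*Phase 2.* The lean set $X_\sigma$ is certified and becomes the only member of the population. Consider the next $m^4$ iterations. The total number of light bit flips is binomial with mean $m^4N/n\le n^{-1/2}$. It exceeds $m/2$ with probability at most $n^{-m/4}$.

As long as it does not exceed $m/2$, every offspring is either lean, or overweight and rejected. The population then has at most $(m+1)^2$ members, one for each pair $(h,\ell)$. By the assumption on $f$, the largest $h$ in the population never decreases. While it is below $m$, it increases in each iteration with probability at least
$$\frac1{(m+1)^2}\cdot\frac{n-N-m}{en}\ge\frac1{3(m+1)^2}.$$
By a Chernoff bound, $m^4$ such trials give $m$ successes with probability $1-e^{-\Omega(m^2)}$. A union bound over the failure events completes the proof. ∎

### 4.2 Preventing better approximations

Fix $\rho\in(0,1]$. The instance $I$ has
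$$\delta=\rho,\qquad A=(1+\rho)m^2-\rho,\qquad C=(1+\rho)(m^3+m).$$
Its weights are small, since $a_{\max}/C\le1/m$. Define $s=s(X)=m^2h+\ell$. Then $E(X)+\delta|X|=(1+\rho)s$, which gives
$$X\text{ is safe}\iff s\le m^3+m.\tag{1}$$
Furthermore,
$$C-mA=(1+2\rho)m\le3m\le A.\tag{2}$$

Put $k=\lfloor C\rfloor-2m^2$, $p=1-1/k$ and $D=m^3+3m$. Let $G$ be a set of $k+m$ light elements, which we call *hidden*, and write $y=|X\cap G|$. Define
$$
q(y)=\begin{cases}p^y&\text{if }y\le m,\\ p^m\,(k+m-y)/k&\text{if }y>m,\end{cases}
\qquad
f_G(X)=1-q(y)\,p^{\min\{s-y,\,D\}}+\frac{4mh}k .
$$

This function is non-negative, monotone and submodular. The gain of a hidden element is
$$\frac1k\,p^{\min\{y,m\}+\min\{s-y,D\}},\tag{3}$$
and both $y$ and $s-y$ are non-decreasing in $X$. Any other element increases $s-y$ by a fixed amount. Its gain is $q(y)$ times the resulting decrease of the convex non-increasing function $x\mapsto p^{\min\{x,D\}}$, plus $4m/k$ if the element is heavy. All these gains are non-negative and do not increase as $X$ grows.

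We have $E(G)\le C-m^2$ and $\eta C=O(m^{3/2})$, so $G$ is certified by (F2). Also $f_G(G)=1$. By (2), feasible sets have $h\le m$. Hence
$$1\le f_G(OPT)\le1+4m^2/k=1+O(1/m).\tag{4}$$

The idea of the construction is as follows. On safe sets, the first $m$ hidden elements behave exactly like other light elements. Their advantage shows only when $s>D$, that is, on risky sets. A safe set with $m$ heavy elements uses nearly the whole budget and has a poor value. However, the small bonus $4mh/k$ lets it dominate these informative risky sets, even those of much smaller expected weight.

**Theorem 2.** *Let $U$ be any estimate satisfying (U1)–(U3). With probability $1-e^{-\Omega(m)}$, every feasible solution that GSEMO using $g$ creates on instance $I$ within $n^{m/32}$ iterations has value at most*
$$\bigl(1-e^{-1/(1+\rho)}+O(1/m)\bigr)\,f_G(OPT).$$

*Proof.* Permuting the light elements preserves the weights and the behavior of GSEMO. The probability in the theorem is therefore the same for every $G$, and we may choose $G$ uniformly at random.

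We compare the run on $f_G$ with a *reference run* that uses the same random choices on
$$f_0(X)=1-p^{\min\{s,D\}}+4mh/k .$$
The reference run is independent of $G$. By (1) and (2), Lemma 4 applies to it. Let $T$ be the set given by that lemma. It is safe and satisfies
$$f_0(T)\ge1-p^{m^3}+4m^2/k.\tag{5}$$

Call $X$ *revealing* if $E(X)<C$ and $y>m$. A fixed set with $E(X)<C$ has fewer than $C\le3m^3$ light elements. Using $N\ge m^8$, it is revealing with probability at most
$$\binom{\lfloor C\rfloor}{m}\Bigl(\frac{|G|}N\Bigr)^m\le\frac{(9m^6/N)^m}{m!}\le\frac{9^m}{m!}N^{-m/4}\le n^{-m/16}.$$
So, with probability $1-e^{-\Omega(m)}$, the conclusion of Lemma 4 holds and the reference run creates no revealing set within $n^{m/32}$ iterations. Assume this from now on.

We show by induction that both runs have the same population, with the same objective vectors, throughout this period. If this holds before an iteration, both runs create the same set $X$. There are three cases, and the first two also cover the initial set.

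*Case 1: $X$ is not certified.* Its objective vector does not depend on $f$.

*Case 2: $X$ is certified and $s\le D$.* Since $y\le m$, we have $q(y)p^{s-y}=p^s$. Hence $f_G(X)=f_0(X)$.

*Case 3: $X$ is certified and $s>D$.* By (1), $X$ is risky. It is neither lean nor overweight, so $T$ has already been created. If $h=m$, then (2) would give $\ell<3m$ and thus $s<D$. Therefore $h\le m-1$, and
$$
\max\{f_G(X),f_0(X)\}\le1-p^{m^3+4m}+\frac{4m(m-1)}k\le1-p^{m^3}+\frac{4m^2}k\le f_0(T).
$$
Here we used $p^{m^3}-p^{m^3+4m}\le1-p^{4m}\le4m/k$ and (5). By (F1), the common population has a member $Y$ with $g_2(Y)\ge f_0(T)$ and $g_1(Y)\le g_1(T)<0<g_1(X)$. Both runs therefore reject $X$.

This completes the induction. Every feasible set created in the run on $f_G$ thus has $y\le m$ and $h\le m$, so its value is at most $1-p^{D+m}+4m^2/k$. Since $(D+m)/k=1/(1+\rho)+O(1/m)$, the claim follows from (4). ∎

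For $m=\lfloor n^{1/32}\rfloor$, the time is $2^{n^{\Omega(1)}}$ and the failure probability is $2^{-n^{\Omega(1)}}$, so polynomially many restarts do not help. The time stays superpolynomial when $m$, and with it $a_{\max}/a_{\min}$, grows arbitrarily slowly.

For $\rho=1$, the expected weights are the integers $1$ and $2m^2-1$. Together with Theorem 1, this gives the following.

**Corollary 1.** *Consider instances with polynomially bounded integer expected weights, polynomially bounded $C=\omega(1)$ and certified singletons. GSEMO using $g$ obtains a $(1-1/\sqrt e-o(1))$-approximation in expected polynomial time. The statement is false for every constant larger than $1-1/\sqrt e$.*

### 4.3 Using expected weights as first objective

The difficulty of $I$ is caused by the first objective alone.

**Theorem 3.** *GSEMO using $\hat g$ obtains a $(1-O(1/m))$-approximation for instance $I$ in expected time $O(m^4n^2\log n)$.*

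*Proof.* By (4), it suffices to reach value 1. Certified sets have $h\le m$ and $\ell<C$, so $P_{\max}=O(m^4)$. Apply Lemma 1, and then Lemma 3 with $S=G$, $b=C$ and $c=1$. Within the stated time, GSEMO creates a set $X$ with
$$E(X)\le(1-\eta)C\quad\text{and}\quad f_G(X)\ge1-1/e-o(1).\tag{6}$$

For any set satisfying (6), the product $\Gamma=q(y)p^{\min\{s-y,D\}}$ is at most $1/e+o(1)$. Removing a light element outside $G$ loses at most $\Gamma(p^{-1}-1)$. Removing a heavy element loses at most $\Gamma(p^{-m^2}-1)+4m/k$. Since $\lfloor A\rfloor\ge m^2$, removing any $v\notin G$ loses at most
$$(1/e+o(1))\,\lfloor a(v)\rfloor/k .$$
By (3), adding a missing hidden element to any set gains at least
$$p^{D+m}/k=(e^{-1/(1+\rho)}-o(1))/k .$$

We divide the remaining run into rounds of one-bit steps. Each step mutates a current member that dominates the result of the previous step. Such a member exists by (F1), and under $\hat g$ it has no larger expected weight and no smaller value. If it contains $G$, its value is at least 1 and we stop.

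If the member at the start of a round is a proper subset of $G$, the round adds one hidden element. Otherwise the round removes some $v\notin G$ and then adds $\lfloor a(v)\rfloor$ hidden elements, one at a time. In both cases all sets have expected weight at most $(1-\eta)C$.

Since $e^{-1/(1+\rho)}-1/e$ is a positive constant, a round of $j$ steps gains $\Omega(j/k)$. In particular, it preserves (6). Value 1 is therefore reached after $O(k)$ steps. Each step takes expected time at most $enP_{\max}$, which gives $O(m^7n)=O(m^4n^2)$ in total. ∎

## 5 Example where Chebyshev's Inequality Is Applied to Safe Solutions

Theorem 1 relies on ranking safe sets by expected weight. Neumann and Neumann (2020) also consider the variant of $g$ that applies Chebyshev's inequality to every set with $E(X)<C$. We denote it by $g^{\mathrm{Cheb}}$ and show that it fails even for linear functions.

The proof of Lemma 4 uses only the definition of $g_1$ on overweight sets and the fact that $g_1$ is determined by $(h,\ell)$. The lemma therefore also holds for $g^{\mathrm{Cheb}}$.

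The instance $I'$ has light and heavy elements as in Section 4, with
$$\delta=1,\qquad A=m^5,\qquad r=\lceil m^{9/2}\rceil,\qquad C=m^6+r,\qquad f(X)=2rh+\ell .$$
Its weights are small.

**Theorem 4.** *With probability $1-e^{-\Omega(m)}$, every feasible solution that GSEMO using $g^{\mathrm{Cheb}}$ creates on instance $I'$ within $n^{m/32}$ iterations has value $O(m^{-1/2})\,f(OPT)$.*

*Proof.* For $E(X)<C$, let $Q(X)=|X|/(C-E(X))^2$. The first objective is $Q/(Q+3)$, which is increasing in $Q$. A set of $m^6$ light elements has $Q\le m^{-3}$ and is certified, so $f(OPT)\ge m^6$.

Lean sets have $Q\le2m/(r-m)^2=O(m^{-8})$ and are certified. We also have $(m+1)A\ge C$ and $2r>m$, so Lemma 4 applies. It gives a set $T$ with $f(T)\ge2rm$ and $Q(T)=O(m^{-8})$. After $T$ is inserted, all members of the population are lean.

A mutation flips more than $m$ light bits with probability at most $(N/n)^m\le n^{-3m/4}$. By a union bound, we may assume that this does not happen within $n^{m/32}$ iterations.

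We claim that all members keep $\ell\le r$. An offspring $Y$ of such a member has $\ell(Y)\le2r$. Suppose that $\ell(Y)>r$. If $Y$ is overweight, it is rejected. Otherwise $h(Y)\le m-1$, and
$$f(Y)\le2r(m-1)+2r\le f(T),\qquad Q(Y)\ge r/C^2=\Omega(m^{-15/2}).$$
So $Q(Y)>Q(T)$ and $T$ strongly dominates $Y$. By (F1), $Y$ is rejected, which proves the claim.

Every feasible set created thus has $h\le m$ and $\ell\le2r$. Its value is at most $2r(m+1)=O(m^{11/2})$. ∎

## 6 Conclusions

Minimizing the violation probability gives GSEMO a worst-case ratio of exactly $1-1/\sqrt e$ for monotone submodular functions and uniform weights with the same dispersion. Minimizing the expected weight guarantees at least $1/2-o(1)$, so the two formulations are strictly separated. The guarantee for $g$ comes from ranking the safe solutions by expected weight. More accurate probabilities do not raise it, and applying Chebyshev's inequality to the safe solutions removes it.

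Our examples are asymptotic, and we have not optimized their exponents. They do not contradict the good results reported for $g$ on benchmark instances. Two cases remain open. For large elements and $\rho<1/\ln2-1$, the ratio lies between $1/2$ and $1-e^{-1/(1+\rho)}$. For constant $a_{\max}/a_{\min}$, our lower bound does not apply and a better ratio may hold.
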